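# A Short Proof of the Functional Central Limit Theorem for Nonparametric Distributional Policy Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rothe (2010) shows that a two-step kernel estimator of a counterfactual distribution function converges at rate $\sqrt n$ to a Gaussian process. The theorem assumes i.i.d. data, exogenous covariates supported on nested rectangles, smoothness conditions, a higher-order boundary kernel and an undersmoothing bandwidth. We give a short proof under these conditions, for both independent and dependent policy implementations. The effect of the first stage is controlled by two applications of one elementary exponential inequality, without any theory of U-processes or entropy bounds for estimated functions. The argument also gives an explicit rate for the remainder in the linear expansion of the estimator.

**JEL Classification:** C14, C31

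**Keywords:** *Counterfactual distribution, Kernel regression, Functional central limit theorem, Martingale inequality*

## 1 Introduction

This paper gives a short proof of the main limit theorem in Rothe (2010). The setting is the model

$$Y=m(X,\varepsilon),$$

in which a policy replaces the covariates $X$ by $X^*$ and leaves the unobservable $\varepsilon$ unchanged. Rothe estimates the distribution function of the new outcome $Y^*=m(X^*,\varepsilon)$ by averaging a kernel estimate of the conditional distribution of $Y$ given $X$ over a sample from $X^*$. His Theorem 1 states that this estimator and the empirical distribution function of $Y$ converge jointly, at rate $\sqrt n$, to a Gaussian process. It requires the exogeneity, support, smoothness, kernel and bandwidth conditions listed in Section 3.1.

The difficulty is that all terms of the average share one first-stage estimate, whose error must be controlled uniformly over the outcome. The original proof uses three sets of results for this purpose. The first consists of uniform convergence rates for kernel estimators (Härdle, Janssen, and Serfling 1988; Newey 1994). The second is the Donsker property of classes of smooth functions, applied to the estimated conditional distribution. The third is the maximal inequality for degenerate U-processes of Sherman (1994), whose conditions are checked with results of Nolan and Pollard (1987) and Pakes and Pollard (1989).

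Our contribution is a proof that needs none of them. We discretize the outcome on a grid with polynomially many points. On the grid, one martingale inequality with a five-line proof handles both the random denominator and the double sum that remains once the denominator is removed. Between grid points the estimator jumps at most once, with high probability. Apart from basic properties of weak convergence, the only result we quote is the textbook central limit theorem for i.i.d. empirical processes. It is applied at the end, to fixed functions that involve neither the kernel nor the bandwidth.

The individual devices are known. Our inequality is a crude form of that of Freedman (1975), and combining an exponential bound with a grid is standard in kernel smoothing. Hall (1984) and Houdré and Reynaud-Bouret (2003), among others, treat the triangular part of a double sum as a martingale, and Imai and Koike (2025) give sharp maximal inequalities for high-dimensional martingales and U-statistics. Lin and Han (2022) use the fact that the weights implied by a smoother estimate a density ratio in mean square. The closest scalar analysis we know is that of Delyon and Portier (2016), who study averages weighted by an estimated inverse density. Their error bound has the same three sources as ours, including a term of order $h^{1/2}$ caused by a jump at the boundary of a support. What we add is an arrangement of these ideas that yields the whole process-level theorem in a few steps.

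Related kernel estimators are studied by Cheng and Chu (1996) for missing data, by Lee (2018) for partial means with generated regressors, and by Hsu, Lai, and Lieli (2022) for counterfactual treatment effects. Escanciano and Gazzei (2026) obtain inference on finite-dimensional functionals from a debiased, cross-fitted estimator. We leave Rothe's estimator as it is.

Section 2 describes the model and the estimator. Section 3 states the assumptions, two elementary propositions and the theorem, and compares the two proofs. Section 4 concludes. The Appendix contains the complete argument.

## 2 Modelling Framework and Estimation Approach

### 2.1 Model

Let $Y$ be real-valued, and let $X$ and $X^*$ take values in $\mathbb R^d$, with densities $f_X$ and $f_X^*$. Write $F_Y$ and $F_Y^*$ for the distribution functions of $Y$ and $Y^*$, and $F(y,x)=P(Y\le y\mid X=x)$.

There are two sampling schemes. Under a *dependent policy implementation*, one observes $n^*=n$ copies of $Z=(Y,X,X^*)$, and $X^*$ may depend on $(Y,X)$. Under an *independent policy implementation*, one observes $n$ copies of $(Y,X)$ and an independent sample of $n^*$ copies of $X^*$.

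Both fit one description. There is an i.i.d. sequence $Z_i=(Y_i,X_i,X_i^*)$, $i\ge1$, from which we observe $(Y_j,X_j)$ for $j\le n$ and $X_i^*$ for $i\le n^*$. In the second scheme, $X^*$ is independent of $(Y,X)$. The distinction matters only in the last step of the proof.

### 2.2 Estimation

Let $h=h_n$ be a bandwidth, let $K_x$ be a kernel whose shape may depend on the evaluation point $x$, and put $K_{x,h}(\cdot)=h^{-d}K_x(\cdot/h)$. The first-stage estimates are

$$\hat f_X(x)=\frac1n\sum_{j=1}^nK_{x,h}(X_j-x),\qquad \hat F(y,x)=\frac{1}{n\hat f_X(x)}\sum_{j=1}^n\mathbb I\{Y_j\le y\}K_{x,h}(X_j-x),$$

with $\hat F(y,x)=0$ if the denominator vanishes. The estimators of interest are

$$\hat F_Y^*(y)=\frac1{n^*}\sum_{i=1}^{n^*}\hat F(y,X_i^*),\qquad \hat F_Y(y)=\frac1n\sum_{j=1}^n\mathbb I\{Y_j\le y\}.$$

## 3 Asymptotic Properties

### 3.1 Assumptions and Preliminaries

We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and fix an integer $r\ge1$. The letter $C$ denotes positive constants that may change from line to line. They do not depend on $n$, on summation indices or on points of evaluation.

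**Assumption 1.** *The unobservable $\varepsilon$ is independent of $X$, and it is independent of $X^*$.*

**Assumption 2.** *The data follow one of the two schemes in Section 2.1, and $n/n^*\to\lambda\in(0,\infty)$.*

**Assumption 3.** *(i) The supports $J$ of $X$ and $J^*$ of $X^*$ are compact rectangles with $J^*\subset J$. (ii) $f_X$ is bounded away from zero on $J$. (iii) On the interior of $J$, the functions $f_X(x)$ and $g(y,x)=F(y,x)f_X(x)$ have continuous derivatives in $x$ up to order $r$, bounded uniformly in $(y,x)$. (iv) $f_X^*$ is Lipschitz on the interior of $J^*$.*

**Assumption 4.** *The kernel is measurable in $(x,z)$, may depend on $n$, and satisfies the following for all $x\in J$.*

*(i) $|K_x(z)|\le C\,\mathbb I\{|z|\le1\}$.*

*(ii) $\int_{\{z:\,x+hz\in J\}}K_x(z)p(z)\,dz=p(0)$ for every polynomial $p$ of degree less than $r$.*

*(iii) $|K_x(z)-K_{x'}(z)|\le C|x-x'|$ whenever $x,x'\in J$ are both farther than $h$ from the boundary of $J$.*

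**Assumption 5.** *$h\to0$, $\;n^{1/2}h^d/\log n\to\infty$ and $n^{1/2}h^r\to0$.*

These conditions follow from Assumptions 1–5 in Rothe (2010), whose September 2009 version we use for numbering. Two points of interpretation should be recorded. We take his bounds on derivatives to be uniform in $y$ and $n$. We also read his domain of integration $D(c)$, which is misprinted in that version, as the usual set $\{z:c+hz\in J\}$.

Our conditions are slightly weaker than his. The kernel need not be differentiable in $z$, and $f_X^*$ need only be Lipschitz inside its support. As in the original, $Y$ may have atoms and unbounded support.

Since $X$ and $X^*$ have densities, we may restrict $x$ to the interior of $J$ from now on. By Assumption 3, both densities are bounded and

$$\sup_y|F(y,x)-F(y,x')|\le C|x-x'|.\tag{3.1}$$

The density ratio $\rho=f_X^*/f_X$ is bounded, is Lipschitz on the interior of $J^*$, and vanishes outside $J^*$.

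The proof rests on two elementary facts. The first provides a grid. By a *gap* of a finite set $\mathcal Y\subset\mathbb R$ we mean one of the open intervals, bounded or not, that make up $\mathbb R\setminus\mathcal Y$. The left endpoint of a gap $G$ is denoted by $y_G$, and may be $-\infty$.

**Proposition 1.** *Under Assumption 3, for every integer $q\ge2$ there is a set $\mathcal Y_q\subset\mathbb R$ of at most $Cq^{d+1}$ points such that $P(Y\in G\mid X=x)\le C/q$ for all gaps $G$ and all $x$. The constants do not depend on $q$.*

The second is a version of Freedman's inequality that allows a small drift.

**Proposition 2.** *Let $U_1,\dots,U_n$ be adapted to a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$, and write $\mathbb E_{j-1}=\mathbb E(\cdot\mid\mathcal F_{j-1})$. Suppose that $|U_j|\le b$ and $\sum_j|\mathbb E_{j-1}U_j|\le a$ for constants $a,b>0$. Then, for all $v,t>0$,*

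$$P\Big(\Big|\sum_jU_j\Big|>a+2\sqrt{vt}+bt\ \text{ and }\ \sum_j\mathbb E_{j-1}U_j^2\le v\Big)\le2e^{-t}.$$

### 3.2 Main Result

Put $\xi_j(y)=\rho(X_j)\big(\mathbb I\{Y_j\le y\}-F(y,X_j)\big)$, and define the remainder $R$ by

$$\hat F_Y^*(y)=\frac1{n^*}\sum_{i=1}^{n^*}F(y,X_i^*)+\frac1n\sum_{j=1}^n\xi_j(y)+R(y).\tag{3.2}$$

Let $\hat{\mathbf F}=(\hat F_Y^*,\hat F_Y)^T$ and $\mathbf F=(F_Y^*,F_Y)^T$, with the two components evaluated at $y_1$ and $y_2$. We equip $D(-\infty,\infty)$, the space of bounded càdlàg functions, with the uniform norm. Part (ii) of the following result is Theorem 1 of Rothe (2010).

**Theorem 1.** *Suppose that Assumptions 1–5 hold. Then, under either policy implementation:*

*(i) The remainder satisfies*

$$\sup_{y\in\mathbb R}|R(y)|=O_p\left(h^r+\frac{\log n}{nh^d}+\sqrt{\frac{h\log n}{n}}\right)=o_p(n^{-1/2}).$$

*(ii) The process $\sqrt n(\hat{\mathbf F}-\mathbf F)$ converges weakly in $D(-\infty,\infty)\times D(-\infty,\infty)$ to a centred Gaussian process with covariance function $\mathbb E\big(\psi(y,Z)\psi(y',Z)^T\big)$, where $y=(y_1,y_2)$ and*

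$$\psi(y,Z)=\begin{pmatrix}\sqrt\lambda\,\big(F(y_1,X^*)-F_Y^*(y_1)\big)+\rho(X)\big(\mathbb I\{Y\le y_1\}-F(y_1,X)\big)\\[2pt] \mathbb I\{Y\le y_2\}-F_Y(y_2)\end{pmatrix}.$$

The first two terms in the rate are $o(n^{-1/2})$ precisely under the two rate conditions of Assumption 5. The third is $o(n^{-1/2})$ because eventually $h\le n^{-1/(2r)}$.

The idea of the proof is as follows. Once $\hat f_X$ is replaced by $f_X$ in the denominator, $R$ is a double sum over the evaluation points $X_i^*$ and the observations $(Y_j,X_j)$. We subtract the target $\xi_j$ inside this sum and reveal the observations one at a time. The increments have conditional mean $O(h^r/n)$ by the order of the kernel. They are small in mean square because the total kernel weight that observation $j$ receives is close to $\rho(X_j)$. Proposition 2 turns these two facts into a uniform bound.

### 3.3 Comparison with the Original Proof

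The original proof first replaces the average over the $X_i^*$ by an integral. It justifies this by treating the derivatives of $\hat F$ up to order $r$ as uniformly bounded. That step is delicate, since the standard deviation of an $r$th derivative is typically of order $(nh^{d+2r})^{-1/2}$, which diverges under Assumption 5. We keep the average, and so never differentiate an estimate.

The integral is then split into a noise part and a smoothing part, each requiring its own expansion, and the second expansion is left to the reader. We treat the two parts together, and a single bound covers the projection and the degenerate component of the resulting double sum.

Finally, the original approximates a kernel-smoothed version of $\rho$ by $\rho$ itself, with pointwise error $O(h^r)$. This can fail near the boundary of $J^*$, where $\rho$ may jump. We need only a mean squared error of order $h$, which holds in spite of the jump.

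## 4 Conclusions

Under Assumptions 1–5, the Gaussian limit of the kernel estimator of a counterfactual distribution follows from a grid, a few kernel moments and one exponential inequality. Limits for Hadamard differentiable functionals then follow from the delta method, as in Rothe (2010). The validity of the bootstrap is a separate result, which we have not addressed.

## A Proofs

### A.1 Proof of Proposition 1

Choose at most $Cq^d$ interior points $x_l$ of $J$ such that every $x\in J$ is within $1/q$ of one of them. Let $\mathcal Y_q$ consist of the quantiles $\inf\{y:F(y,x_l)\ge s/q\}$, for all $l$ and $s=1,\dots,q-1$.

If $y$ lies in a gap $G$, then $(y_G,y]$ contains none of these quantiles. Hence $F(y,x_l)-F(y_G,x_l)\le1/q$ for every $l$. By (3.1), $F(y,x)-F(y_G,x)\le C/q$ for every $x$. Now let $y$ increase to the right endpoint of $G$. $\square$

### A.2 Proof of Proposition 2

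Let $s=\min(1/b,\sqrt{t/v})$, so that $sv+t/s\le2\sqrt{vt}+bt$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb E_{j-1}e^{sU_j}\le\exp(s\mathbb E_{j-1}U_j+s^2\mathbb E_{j-1}U_j^2)$. By successive conditioning,

$$W=\exp\sum_j\big(sU_j-s\mathbb E_{j-1}U_j-s^2\mathbb E_{j-1}U_j^2\big)$$

has mean at most one. If $\sum_jU_j>a+sv+t/s$ and $\sum_j\mathbb E_{j-1}U_j^2\le v$, then $W>e^t$. By Markov's inequality, this has probability at most $e^{-t}$. The same argument applies to $-U_j$. $\square$

### A.3 Proof of Theorem 1

Throughout, $n$ is sufficiently large, $i\le n^*$ and $j\le n$. Write $k_{ij}=K_{X_i^*,h}(X_j-X_i^*)$, $f_i=f_X(X_i^*)$, $\hat f_i=\hat f_X(X_i^*)$ and

$$H_{ij}(y)=\frac{k_{ij}}{f_i}\big(\mathbb I\{Y_j\le y\}-F(y,X_i^*)\big),\qquad S_i(y)=\frac1n\sum_jH_{ij}(y).$$

For all $i,j$ we have $|H_{ij}(y)|\le C|k_{ij}|\le Ch^{-d}$. Lemma 1 below shows that, for $i\ne j$ and $l\in\{i,j\}$,

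$$\mathbb E(|k_{ij}|\mid Z_l)\le C,\qquad \mathbb E(k_{ij}^2\mid Z_l)\le Ch^{-d},\tag{A.1}$$

$$|\mathbb E(k_{ij}\mid Z_i)-f_i|+\sup_y|\mathbb E(H_{ij}(y)\mid Z_i)|\le Ch^r,\tag{A.2}$$

$$\mathbb E\Big[\big(\mathbb E(k_{ij}/f_i\mid Z_j)-\rho(X_j)\big)^2\Big]\le Ch.\tag{A.3}$$

Let $\mathcal Y$ be the grid of Proposition 1 for $q=n^3$, which has at most $Cn^{3d+3}$ points, and let $\|\phi\|=\max_{y\in\mathcal Y}|\phi(y)|$. Put $\eta=\log n/(nh^d)$, which tends to zero. We always apply Proposition 2 with $t=(3d+5)\log n$, so that a union bound over $Cn^{3d+4}$ sums costs probability at most $C/n$.

**Step 1: The denominator.** Fix $i$ and $y\in\mathcal Y$. Apply Proposition 2 with $\mathcal F_j=\sigma(Z_i,Z_1,\dots,Z_j)$, once to $U_j=H_{ij}(y)/n$ and once to $U_j=(k_{ij}-f_i)/n$. By (A.1) and (A.2), we may take

$$b=C/(nh^d),\qquad a=Ch^r+b,\qquad v=C/(nh^d),$$

and the bound by $v$ holds almost surely. The term $j=i$, if present, contributes at most $b$ to $a$ and $b^2$ to $v$. A union bound over $i$ and $y$ shows that

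$$\max_i\big(\|S_i\|+|\hat f_i-f_i|\big)\le C(h^r+\sqrt\eta)$$

on an event $\Omega_n$ of probability at least $1-C/n$. On $\Omega_n$ we therefore have $\min_i\hat f_i\ge1/C$. Averaging the identity

$$\hat F(y,X_i^*)-F(y,X_i^*)=S_i(y)\frac{f_i}{\hat f_i}=S_i(y)+S_i(y)\frac{f_i-\hat f_i}{\hat f_i}$$

over $i$ gives, on $\Omega_n$,

$$\|R-T\|\le C(h^{2r}+\eta),\qquad\text{where }T=\frac1{nn^*}\sum_{i,j}(H_{ij}-\xi_j).\tag{A.4}$$

**Step 2: The double sum.** The terms with $i=j$ contribute at most $C/(nh^d)$ to $\|T\|$. The terms with $i<j$ contribute $\sum_jU_j(y)$ to $T(y)$, where

$$U_j(y)=\frac1{nn^*}\sum_{i\in A_j}\big(H_{ij}(y)-\xi_j(y)\big),\qquad A_j=\{i\le n^*:i<j\}.$$

These variables are adapted to $\mathcal F_j=\sigma(Z_1,\dots,Z_j)$ and bounded by $C/(nh^d)$. Since $Z_j$ is independent of $\mathcal F_{j-1}$ and $\mathbb E\xi_j(y)=0$, (A.2) gives $|\mathbb E_{j-1}U_j(y)|\le Ch^r/n$.

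To bound their second moments, write

$$H_{ij}(y)-\xi_j(y)=\Big(\frac{k_{ij}}{f_i}-\rho(X_j)\Big)\big(\mathbb I\{Y_j\le y\}-F(y,X_j)\big)+\frac{k_{ij}}{f_i}\big(F(y,X_j)-F(y,X_i^*)\big).$$

In the first product, the factor involving $y$ does not depend on $i$ and is at most one in absolute value. The second product is bounded by $Ch|k_{ij}|$, by (3.1) and the support of the kernel. Hence, for all $y$,

$$nn^*|U_j(y)|\le\Delta_j:=\Big|\sum_{i\in A_j}\Big(\frac{k_{ij}}{f_i}-\rho(X_j)\Big)\Big|+Ch\sum_{i\in A_j}|k_{ij}|.$$

Given $Z_j$, each of these two sums has at most $n^*$ i.i.d. terms. A sum of $N$ i.i.d. copies of a variable $\zeta$ has second moment at most $N^2(\mathbb E\zeta)^2+N\mathbb E\zeta^2$. Thus (A.1) and (A.3) give

$$\mathbb E\Delta_j^2\le C(n^2h+nh^{-d})+Ch^2(n^2+nh^{-d})\le Cn^2h,$$

where we used $nh^{d+1}\ge nh^{2d}\to\infty$.

The variable $V=(nn^*)^{-2}\sum_j\mathbb E_{j-1}\Delta_j^2$ therefore has mean at most $Ch/n$, and it dominates $\sum_j\mathbb E_{j-1}U_j(y)^2$ for every $y$. For any $M>0$, Markov's inequality gives $P(V>Mh/n)\le C/M$. Proposition 2 with $v=Mh/n$ and a union bound over $\mathcal Y$ now show that

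$$\Big\|\sum_jU_j\Big\|\le C\Big(h^r+\sqrt{Mh\log n/n}+\eta\Big)$$

with probability at least $1-C/M-C/n$.

The terms with $i>j$ obey the same bound. For these, take $A_j=\{i\le n^*:i>j\}$ and run through $j=n,n-1,\dots,1$, using the $\sigma$-fields $\sigma(Z_l:l\ge j)$ and starting from $\sigma(Z_l:l>n)$. Together with (A.4), this proves

$$\|R\|=O_p\Big(h^r+\eta+\sqrt{h\log n/n}\Big).\tag{A.5}$$

**Step 3: Between grid points.** On $\Omega_n$,

$$R(y)=\frac1n\sum_jc_j\mathbb I\{Y_j\le y\}+\frac1n\sum_j\rho(X_j)F(y,X_j)-\frac1{n^*}\sum_iF(y,X_i^*),$$

where $c_j=(n^*)^{-1}\sum_ik_{ij}/\hat f_i-\rho(X_j)$ satisfies $|c_j|\le Ch^{-d}$. By Proposition 1, the probability that two of the $Y_j$ fall into the same gap is at most $n^2\max_GP(Y\in G)\le C/n$. If this does not happen, then for every $y$ in a gap $G$,

$$|R(y)-R(y_G)|\le\frac{C}{nh^d}+\frac C{n^3}\le C\eta.$$

Each $y_G$ is either a grid point or $-\infty$, where $R$ vanishes. Hence $\sup_y|R(y)|\le\|R\|+C\eta$ with probability tending to one, and (A.5) proves part (i).

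**Step 4: The limit.** Consider the three families of bounded functions of $Z$ given by

$$\phi_{1,y}=F(y,X^*),\qquad\phi_{2,y}=\rho(X)\big(\mathbb I\{Y\le y\}-F(y,X)\big),\qquad\phi_{3,y}=\mathbb I\{Y\le y\}.$$

Their means are $F_Y^*(y)$, $0$ and $F_Y(y)$. To see the first, note that by Assumption 1 the map $x\mapsto P(m(x,\varepsilon)\le y)$ is a version of $F(y,\cdot)$, and that its mean at $X^*$ is $F_Y^*(y)$. The choice of version is immaterial because $f_X^*\le Cf_X$.

Let $\nu_N\phi=N^{-1/2}\sum_{i\le N}(\phi(Z_i)-\mathbb E\phi(Z))$. By (3.2) and part (i), uniformly in $(y_1,y_2)$,

$$\sqrt n(\hat{\mathbf F}-\mathbf F)(y)=\begin{pmatrix}\sqrt{n/n^*}\,\nu_{n^*}\phi_{1,y_1}+\nu_n\phi_{2,y_1}\\ \nu_n\phi_{3,y_2}\end{pmatrix}+o_p(1).\tag{A.6}$$

We use the bracketing central limit theorem (van der Vaart 2000, Theorem 19.5). Let $N(\delta)$ be the number of brackets of $L_2$-size $\delta$ needed to cover a class of measurable functions. The theorem states that if $\int_0^1\sqrt{\log N(\delta)}\,d\delta<\infty$, then $\nu_n$ converges weakly, in the uniform norm over the class, to a tight centred Gaussian process with the same covariances.

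Proposition 1 supplies the brackets. If $y$ lies in a gap $G$ of $\mathcal Y_q$, then for $l=1,2,3$, with $\phi_{l,-\infty}=0$,

$$|\phi_{l,y}-\phi_{l,y_G}|\le C\big(1/q+\mathbb I\{Y\in G\}\big).$$

The right side has $L_2$-norm at most $Cq^{-1/2}$. One bracket for each gap and each grid point thus covers a family with $Cq^{d+1}$ brackets of size $Cq^{-1/2}$. So $N(\delta)$ grows polynomially in $1/\delta$, and the theorem applies to the union of the three families.

Under a dependent implementation, $n^*=n$ and $\lambda=1$. The leading term in (A.6) is then $\nu_n\psi(y,\cdot)$, and part (ii) follows by the continuous mapping theorem.

Under an independent implementation, $\nu_{n^*}\phi_{1,\cdot}$ is independent of $(\nu_n\phi_{2,\cdot},\nu_n\phi_{3,\cdot})$. The two processes therefore converge jointly to independent Gaussian limits, and their covariances add. The sum equals $\mathbb E(\psi(y,Z)\psi(y',Z)^T)$, because the cross moments between the centred functions of $X^*$ and of $(Y,X)$ vanish.

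In both cases all paths lie in $D(-\infty,\infty)\times D(-\infty,\infty)$, which is closed under the uniform norm, so the convergence holds in that space. $\square$

It remains to verify the kernel moments.

**Lemma 1.** *Under Assumptions 2–5, the bounds (A.1)–(A.3) hold.*

*Proof.* We have $|k_{ij}|\le Ch^{-d}\mathbb I\{|X_j-X_i^*|\le h\}$. Since both densities are bounded, the event in the indicator has probability at most $Ch^d$ given either $Z_i$ or $Z_j$. This proves (A.1).

Let $\varphi$ be $f_X$ or $g(y,\cdot)$. A Taylor expansion around $x$ and Assumption 4(i)–(ii) give

$$\int_JK_{x,h}(u-x)\varphi(u)\,du=\int_{\{z:\,x+hz\in J\}}K_x(z)\varphi(x+hz)\,dz=\varphi(x)+O(h^r),$$

uniformly in $x$ and $y$. Setting $x=X_i^*$ and using $g(y,x)-F(y,x)f_X(x)=0$ proves (A.2).

For (A.3), note that $\mathbb E(k_{ij}/f_i\mid Z_j)=\bar\rho(X_j)$, where

$$\bar\rho(u)=\int_{J^*}K_{x,h}(u-x)\rho(x)\,dx$$

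is bounded. Suppose that $u$ is farther than $2h$ from the boundary of $J^*$. If $u\notin J^*$, then $\bar\rho(u)=\rho(u)=0$. If $u\in J^*$, then Assumption 4 and the Lipschitz continuity of $\rho$ give

$$\bar\rho(u)=\int_{|z|\le1}K_{u-hz}(z)\rho(u-hz)\,dz=\rho(u)\int_{|z|\le1}K_u(z)\,dz+O(h)=\rho(u)+O(h).$$

The remaining values of $u$ form a set of probability at most $Ch$, on which $|\bar\rho-\rho|\le C$. Hence $\mathbb E(\bar\rho(X)-\rho(X))^2\le Ch$. $\square$
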